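# Optimal lifetime consumption and investment under a general drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the infinite horizon consumption-investment problem when the undiscounted wealth must stay above a continuous non-decreasing function of its running maximum. The market is of Black and Scholes type, with non-negative interest rate and non-zero risk premium. The utility function is $C^1$, strictly concave, finite at zero, and satisfies the Inada conditions. We show that finiteness of the value is equivalent to an explicit integral test. When finite, the value function is obtained by quadratures from the smallest solution of a scalar first order obstacle problem. We construct a strategy from a reflected Brownian motion, and we characterize the existence of an optimal strategy for an agent starting at her maximum. Our strategy is optimal whenever the value is finite and either the floor is linear or the asymptotic elasticity is less than one.

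**Key words:** portfolio allocation, nonlinear drawdown constraint, well-posedness, duality, verification.

**AMS 2020 subject classifications:** 91G10, 93E20, 60H30.

## 1 Introduction

Merton's model [14] of lifetime consumption and investment has been revisited under many restrictions on the wealth of the agent. He and Pagès [11] and El Karoui and Jeanblanc [7], for instance, forbid borrowing against future labor income. The drawdown constraint is a path-dependent restriction: the wealth must stay above a floor $w(Z_t)$, where $Z_t$ is the highest wealth recorded so far.

Grossman and Zhou [10] introduced this constraint for a linear floor and a long term growth criterion without consumption. Cvitanić and Karatzas [6] gave a martingale treatment of their problem. Cherny and Obłój [5] solved it for nonlinear floors in semimartingale markets by means of Azéma–Yor processes [3]. They left open whether their method extends to consumption, on which see also [4].

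With consumption, Roche [16] studied power utility and a linear floor, allowing for a positive interest rate; see also Rogers [17]. The closest result to ours is Theorem 3.1 of Elie and Touzi [9], which gives the value function and an optimal strategy for a general $C^2$ utility, zero interest rate and $w(z)=\alpha z$. With $\gamma=2\beta/\lambda^2$, where $\beta$ is the discount rate and $\lambda$ the risk premium, it assumes that $\alpha<1/(1+\gamma)$. It also assumes that the asymptotic elasticity is below $\delta/(1+\delta)$, where $\delta=\gamma/(1-\alpha(1+\gamma))$, and a lower bound related to the relative risk aversion. Elie [8] characterized the finite horizon value function as a viscosity solution.

In this paper, we remove these three assumptions and enlarge the model in two directions. The floor is any continuous non-decreasing function with $0\le w(z)<z$. The interest rate is any $r\ge0$, and the constraint bears on the undiscounted wealth, so that $r$ cannot be removed by a change of numéraire. Theorem 3.1 gives a necessary and sufficient condition for finiteness and identifies the value function. It also decides whether an optimal strategy exists for an agent starting at her maximum. To our knowledge, no such result was available for nonlinear floors, or for general utilities with $r>0$. As in [9], the utility is finite at zero, which excludes the logarithm and negative powers.

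The main idea is that $m(z)$, the value of an agent whose wealth equals its maximum $z$, solves a closed first order equation $m=H(z,m')$ above an obstacle. This function need not be differentiable (Proposition 3.1), so the smooth verification theorem of [9] is not available. We replace it with a dual estimate between successive levels of the maximum.

Several ingredients have precedents. The linearization by duality at a fixed maximum comes from [9], and the free boundary at the floor is of the type found in [7, 11]. Selecting an extremal solution of a differential equation recalls Peskir's maximality principle [15]. Angoshtari, Bayraktar and Young [1] found a threshold between freezing and raising the maximum when minimizing the probability of drawdown. Avram and Goreac [2] used deterministic control in a dividend problem with drawdown stopping. Our sufficient condition for existence parallels that of Kramkov and Schachermayer [12].

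Statements of [9] are quoted from the preprint of October 2006; the journal version may cover a wider range of $\alpha$. We claim no novelty for the form of the solution when $r=0$ and $w$ is linear. In that case our contribution is its exact domain of validity.

Section 2 sets up the problem and Section 3 states the results. Section 4 explains informally where the candidate solution comes from. All proofs are in Section 5.

## 2 Problem formulation

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The market contains a bank account with interest rate $r\ge0$ and a risky asset with price
$$dS_t=S_t\big(r\,dt+\sigma(dW_t+\lambda\,dt)\big),\qquad \sigma>0,\quad\lambda\ne0 .$$

### 2.1 Strategies and the drawdown constraint

A strategy is a progressively measurable pair $(C,\theta)$ with $C\geq 0$ and $\int_0^T(C_t+\theta_t^2)dt<\infty$ a.s. for all $T$. Here $C$ is the consumption rate and $\theta$ the amount held in the risky asset. The wealth and its maximum are
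$$dX_t=(rX_t-C_t)dt+\sigma\theta_t(dW_t+\lambda dt),\quad X_0=x,\qquad Z_t:=z\vee\sup_{s\le t}X_s. \tag{2.1}$$
We fix a floor $w$ on $(0,\infty)$ such that
$$w\text{ is continuous and non-decreasing, and }0\le w(z)<z. \tag{2.2}$$
For $(x,z)\in\mathbf D:=\{(x,z):w(z)<x\le z\}$, we denote by $\mathcal A(x,z)$ the set of strategies such that $X_t\ge w(Z_t)$ for all $t$, a.s.

### 2.2 The optimal consumption-investment problem

The utility function $U$ is continuous on $[0,\infty)$ and
$$U\text{ is }C^1\text{ and strictly concave on }(0,\infty),\quad U'(0+)=\infty,\quad U'(\infty)=0. \tag{2.3}$$
We normalize $U(0)=0$. Given $\beta>0$, the value function is
$$u(x,z):=\sup_{(C,\theta)\in\mathcal A(x,z)}J(C),\qquad J(C):=\mathbb E\int_0^\infty e^{-\beta t}U(C_t)\,dt .$$
We set
$$I:=(U')^{-1},\qquad V(y):=\sup_{c\ge0}\,(U(c)-cy)=\int_y^\infty I(s)\,ds,\qquad \mathrm{AE}(U):=\limsup_{c\to\infty}\frac{cU'(c)}{U(c)} .$$

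## 3 The main results

### 3.1 The Hamiltonian of the maximum

Let $-\gamma<0$ and $\kappa\ge1$ be the roots of $t\mapsto\frac{\lambda^2}{2}t(t-1)+(\beta-r)t-\beta$. Then
$$\gamma\kappa=\frac{2\beta}{\lambda^2},\qquad(1+\gamma)(\kappa-1)=\frac{2r}{\lambda^2},\qquad\kappa-\gamma=1-\frac{2(\beta-r)}{\lambda^2}. \tag{3.1}$$
For $r=0$, we have $\kappa=1$ and $\gamma=2\beta/\lambda^2$. For $b\in(0,\infty]$, put $\varrho_b:=e^{-(\gamma+\kappa)b}$ and
$$\Lambda(b):=1+\gamma+\frac{(\gamma+\kappa)\varrho_b}{1-\varrho_b},\qquad q(b):=\frac{\gamma\kappa(1-\varrho_b)}{\kappa+\gamma\varrho_b},\qquad Q_b(t):=\frac{e^{-\kappa t}-\varrho_be^{\gamma t}}{1-\varrho_b}.$$
The function $Q_b$ decreases from $1$ to $0$ on $[0,b]$, and $Q_b(t)\le e^{-\kappa t}$. We also need the kernel
$$K(t):=\frac{2}{\lambda^2(\gamma+\kappa)}\left(e^{(1+\gamma)t}-e^{(1-\kappa)t}\right).$$
For a constant floor $a$ with $0\le a<z$, and for $p>0$, define
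$$G_b(a,z):=rz+\frac{\lambda^2}{2}\Lambda(b)(z-a)+\int_0^b ra\,e^tQ_b(t)dt,\qquad\nu(a,z):=\frac1\beta\min_{0<b\le\infty}G_b(a,z), \tag{3.2}$$
$$H(a,z,p):=\frac1\beta\min_{0<b\le\infty}\left\{p\,G_b(a,z)-\int_0^bV(pe^t)Q_b'(t)\,dt\right\}. \tag{3.3}$$
Finally, $\Theta(a,z,p)$ is defined by $\beta H=V(p)+p\,(rz+\frac{\lambda^2}{2}\Theta)$.

**Lemma 3.1** *(i) The minimum in (3.3) is attained at a unique $b=b(a,z,p)$. It is infinite if $ra=0$. Otherwise it is the unique positive root of*
$$\int_0^bK(t)\big(ra-I(pe^t)\big)dt=z-a. \tag{3.4}$$
*The functions $\nu$, $H$ and $b$ are continuous.*

*(ii) $\Theta$ is strictly increasing in $p$ and vanishes at some $\underline p(a,z)>0$. Moreover $H_p=\Theta/q(b)\le\nu$.*

*(iii) We have $\nu>0$, $\;rz/\beta\le\nu\le(1+1/\gamma)z$, and, with $c_0:=(1-e^{-1})/\beta$,*
$$\nu p+c_0V(ep)\le H\le\nu p+V(p)/\beta. \tag{3.5}$$

Thus $H(a,z,\cdot)$ attains its minimum $\underline m(a,z)>0$ at $\underline p$, and then increases to infinity. For $M\in\mathbb R$, let $P(a,z,M)$ be the unique $p\ge\underline p$ with $H(a,z,p)=M\vee\underline m$. This function is continuous, non-decreasing in $M$, and bounded by $(M\vee\underline m)/\nu$. Also,
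$$H(a,z,p)\le M\quad\Longrightarrow\quad M\ge\underline m(a,z)\ \text{ and }\ p\le P(a,z,M). \tag{3.6}$$
When $a=w(z)$ we drop this argument, and write $\nu(z)$, $H(z,p)$, $P(z,M)$, and so on. For $r=0$,
$$\nu(z)=\frac{1+\gamma}{\gamma}\big(z-w(z)\big),\qquad H(z,p)=\nu(z)p+\Psi(p),\qquad\Psi(p):=\frac p\beta\int_p^\infty\frac{V(s)}{s^2}ds. \tag{3.7}$$

### 3.2 The dual functions at a fixed maximum

Let $0\le a<z$ and $M\ge\underline m(a,z)$, and put $p:=P(a,z,M)$. Let $h$ solve on $[0,\infty)$ the constant coefficient linear equation
$$\frac{\lambda^2}{2}h''+\Big(\beta-r+\frac{\lambda^2}{2}\Big)h'-rh+I(pe^s)=0,\qquad h(0)=z,\quad h'(0)=-\Theta(a,z,p), \tag{3.8}$$
and set
$$\Phi(s):=\frac1\beta\Big\{V(pe^s)+pe^s\Big(rh(s)-\frac{\lambda^2}{2}h'(s)\Big)\Big\}. \tag{3.9}$$

**Lemma 3.2** *Let $b=b(a,z,p)$. Then $h'<0$ on $(0,b)$ and $h(b-)=a$. If $b<\infty$, then $h'(b)=0$. For $x\in(a,z]$, let $s_x\in[0,b)$ solve $h(s_x)=x$, and put*
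$$F(x;a,z,M):=\Phi(s_x).$$
*Then $F$ is positive, concave in $x$ and continuous in $M$, with $F_x=pe^{s_x}$ and $F(z;a,z,M)=M$.*

### 3.3 Solution under the drawdown constraint

We call a continuous function $\psi$ on an interval a *supersolution* if
$$\psi\ge\underline m\qquad\text{and}\qquad z\mapsto\psi(z)-\int^zP(\zeta,\psi(\zeta))\,d\zeta\ \text{ is non-increasing.}$$
It is a *solution* if, in addition, $\psi'=P(\cdot,\psi)$ at the interior points where $\psi>\underline m$.

For $n>0$, let $\mu_n$ solve $\mu_n'=P(\cdot,\mu_n)$ on $(0,n]$ with $\mu_n(n)=\underline m(n)$. Define
$$m^N(z):=\max_{z\le n\le N}\mu_n(z),\qquad m(z):=\sup_{n\ge z}\mu_n(z). \tag{3.10}$$

**Lemma 3.3** *The function $m^N$ is a solution on $(0,N]$, with $m^N(N)=\underline m(N)$. Either $m\equiv\infty$, or $m$ is a finite solution on $(0,\infty)$. Every supersolution on $[z,\infty)$ dominates $m$ there.*

Assume that $m$ is finite, and fix $(x,z)\in\mathbf D$. We now build the candidate strategy. Put
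$$\varphi(\zeta):=P(\zeta,m(\zeta)),\qquad\bar z:=\inf\{\zeta\ge z:m(\zeta)=\underline m(\zeta)\}\in[z,\infty].$$
Define $k(l)$, $l\geq 0$, by
$$\int_z^{k(l)}\frac{d\zeta}{\Theta(\zeta,\varphi(\zeta))}=l$$
until $k$ reaches $\bar z$, and by $k=\bar z$ afterwards. Let $h(\cdot,l)$, $\Phi(\cdot,l)$ and $B(l)$ be the objects $h$, $\Phi$ and $b$ of Section 3.2 for the data $\big(w(k(l)),k(l),m(k(l))\big)$, and let $s_x$ correspond to $l=0$.

With $\xi_t:=(\beta-r-\lambda^2/2)t-\lambda W_t$, consider the reflected process
$$R_t=s_x+\xi_t+L_t-\tilde L_t\in[0,B(L_t)]. \tag{3.11}$$
Here $L$ and $\tilde L$ are continuous, non-decreasing and start from zero. They increase only on $\{R=0\}$ and $\{R=B(L)\}$ respectively. Set
$$\hat C_t:=I\big(\varphi(k(L_t))\,e^{R_t}\big),\qquad\hat\theta_t:=-\frac\lambda\sigma\,h_s(R_t,L_t). \tag{3.12}$$
We shall see that this strategy is well defined and admissible, with wealth $h(R,L)$ and maximum $k(L)$. The relevant transversality condition is deterministic:
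$$\bar z<\infty\qquad\text{or}\qquad\lim_{N\to\infty}m(N)\exp\Big(-\int_z^N\frac{d\zeta}{H_p(\zeta,\varphi(\zeta))}\Big)=0. \tag{T}$$
Finally, our finiteness test involves
$$\mathcal E(z):=\exp\int_1^z\frac{d\zeta}{\nu(\zeta)},\qquad\mathcal I(c):=\int_1^\infty V\big(c\,\mathcal E'(z)\big)\frac{\mathcal E'(z)}{\mathcal E(z)^2}\,dz,\quad c>0 .$$
The function $\mathcal E$ does not depend on $U$. For $r=0$, it is a power of the function $K_w$ of [5].

**Theorem 3.1** *Let $r\ge0$ and $\lambda\neq0$, and let (2.2) and (2.3) hold.*

*(i) If $\mathcal I(c)=\infty$ for all $c>0$, then $u\equiv\infty$ on $\mathbf D$.*

*(ii) If $\mathcal I(c)<\infty$ for some $c>0$, then $m$ is finite and*
$$u(x,z)=F\big(x;w(z),z,m(z)\big),\qquad(x,z)\in\mathbf D .$$

*(iii) In case (ii), fix $z>0$. If (T) holds, then $(\hat C,\hat\theta)$ is optimal for every $x\in(w(z),z]$. If (T) fails, no strategy is optimal for the initial condition $(z,z)$.*

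*(iv) If $\mathcal I(c)<\infty$ for all $c>0$, then (T) holds for every $z$. This is the case whenever $u$ is finite and $\mathrm{AE}(U)<1$.*

### 3.4 The linear case

Let $w(z)=\alpha z$ with $0\le\alpha<1$. By homogeneity, $\nu(z)=\eta z$ for a constant $\eta$. If $r\alpha=0$, then $\eta=(1-\alpha)(1+\gamma)/\gamma$. If $r\alpha>0$, then
$$\eta=\frac{r\alpha\big(\kappa e^{(1+\gamma)b}+\gamma e^{(1-\kappa)b}\big)}{\beta(\gamma+\kappa)},\quad\text{where } b>0\text{ solves }\ (\kappa-1)e^{(1+\gamma)b}+(1+\gamma)e^{(1-\kappa)b}=\frac{\gamma+\kappa}{\alpha}. \tag{3.13}$$
When $\eta>1$, we put $\delta:=1/(\eta-1)$. For $r=0$ this is the parameter $\delta$ of [9].

**Theorem 3.2** *Let $r\geq0$, $\lambda\ne0$ and $w(z)=\alpha z$, and let (2.3) hold.*

*(i) The value function is finite if and only if*
$$\eta\le1,\qquad\text{or}\qquad\eta>1\ \text{ and }\ \int_0^1V(y)\,y^{\delta-1}dy<\infty .$$
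*Whenever it is finite, $(\hat C,\hat\theta)$ is optimal.*

*(ii) If $r=0$ and $u$ is finite, then*
$$m(z)=\begin{cases}\min_{y>0}\{\eta zy+\Psi(y)\}&\text{if }\eta\le1,\\[2pt] \min_{y>0}\big\{zy+\delta\int_0^1\Psi(ty)\,t^{\delta-1}dt\big\}&\text{if }\eta>1.\end{cases}$$
*Moreover $L_t=\sup_{t'\le t}(s_x+\xi_{t'})^-$ and*
$$\hat C_t=I\Big(u_x(x,z)\exp\big\{\xi_t+\min\big(1,\alpha(1+\gamma)\big)L_t\big\}\Big).$$

**Remark 3.1** No condition on the asymptotic elasticity alone can replace the test in (i). Let $\eta>1$ and $V(y)=y^{-\delta}|\log y|^{-j}$ near zero. Then $\mathrm{AE}(U)=\delta/(1+\delta)$ for every $j$, a value excluded in [9], and $u$ is finite exactly when $j>1$. For $U(c)=c^{\bar p}/\bar p$ with $0<\bar p<1$, the test reads $\bar p\,\eta<1$, for every $r\ge0$.

### 3.5 Properties of the solution

Let $r=0$. By (3.7), $m=\nu(z)m'+\Psi(m')$ above the obstacle. This is the Hamilton–Jacobi equation of a deterministic Ramsey growth model with capital $z$, production function $\nu$, unit discount rate and irreversible investment. The next result exhibits the counterparts of the modified golden rule and of Skiba's threshold [18]. Recall that $\bar z$ is the level at which the agent stops raising her maximum.

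**Proposition 3.1** *Let $r=0$, and assume that $u$ is finite.*

*(i) If $w$ is convex, then $\bar z=z\vee z^*$ for every utility function, where*
$$z^*:=\inf\{\zeta>0:w'(\zeta+)\ge1/(1+\gamma)\}.$$

*(ii) Let $w(z)=\alpha_1(z\wedge1)+\alpha_2(z-1)^+$ with $0\le\alpha_2<1/(1+\gamma)<\alpha_1<1$. There is $z_\circ\in(0,1)$ such that $\bar z=z$ for $z\le z_\circ$ and $\bar z=\infty$ for $z>z_\circ$. The map $z\mapsto u(z,z)$ is not differentiable at $z_\circ$.*

## 4 Guessing a candidate solution

This section is formal and is not used in the proofs.

*Step 1: Freezing the maximum.* While $X<z$, the floor is the constant $a=w(z)$, and we expect
$$\beta u=V(u_x)+rxu_x-\frac{\lambda^2}{2}\frac{u_x^2}{u_{xx}}.$$
Put $p:=u_x(z,z)$, and define $h$ by $u_x(h(s),z)=pe^s$. The equation becomes (3.9) with $\Phi(s)=u(h(s),z)$. Differentiating it gives the linear equation in (3.8).

*Step 2: The condition at the floor.* The risky position $-\lambda h'/\sigma$ must vanish at the floor, where the interest $ra$ plays the role of a labor income. The conditions $h(0)=z$, $h(b)=a$ and $h'(b)=0$ determine $b$ and $h'(0)$ in terms of $p$. They lead to $u(z,z)=H(z,u_x(z,z))$.

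*Step 3: From the Neumann condition to an obstacle problem.* Let $m(z)=u(z,z)$. If the agent takes risk at her maximum, then $u_z(z,z)=0$. Hence $m'=u_x(z,z)$ and $m=H(z,m')$. If she takes none, then $\Theta=0$, so that $m=\underline m$, and we only expect $u_z(z,z)\le0$.

## 5 The verification argument

We denote by $\mathcal L:=\frac{\lambda^2}{2}\partial_{ss}+(\beta-r-\frac{\lambda^2}{2})\partial_s$ the generator of $\xi$.

### 5.1 The auxiliary functions

**Proof of Lemma 3.1.** Put $f(t):=ra-I(pe^t)$ and $\omega_b(t):=e^tQ_b(t)$. We have $K(0)=0$, $K'(0)=2/\lambda^2$ and, for finite $b$,
$$K''=(2+\gamma-\kappa)K'+\frac{2r}{\lambda^2}K,\qquad\Lambda(b)=\frac{K'(b)}{K(b)},\qquad\omega_b=\frac{\lambda^2}{2}\big(K'-\Lambda(b)K\big). \tag{5.1}$$

**1.** By an integration by parts, the quantity minimized in (3.3) equals $V(p)+p(rz+\frac{\lambda^2}{2}\Theta_b)$, where
$$\Theta_b:=\Lambda(b)(z-a)+\frac2{\lambda^2}\int_0^b\omega_bf\,dt .$$
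Thus $\Theta=\min_b\Theta_b$. Since $0\le\omega_b(t)\le e^{(1-\kappa)t}$ on $[0,b]$ and $\int_0^\infty I(pe^t)dt\le V(p)/p$, the function $\Theta_b$ is jointly continuous in $(b,a,z,p)$, up to $b=\infty$. It tends to $\infty$ as $b\to0$, locally uniformly in the other variables. By (5.1),
$$\partial_b\Theta_b=\Lambda'(b)\Big(z-a-\int_0^bKf\,dt\Big),\qquad\Lambda'<0 .$$
If $ra=0$, then $f<0$ and the minimum is at $b=\infty$.

If $ra>0$, then $f$ increases to $ra$. The map $b\mapsto\int_0^bKf$ starts from zero, possibly decreases, and then increases strictly to infinity. So (3.4) has a unique root, which is the unique minimizer. This root is non-increasing in $p$, and
$$\Theta=\int_0^bK'f\,dt. \tag{5.2}$$
Continuity of $H$ and $b$ follows from the uniqueness of the minimizer. The same argument with $V$ and $I$ replaced by $0$ applies to $\nu$.

**2.** The bounds on $\nu$ follow from $G_b\ge rz+\frac{\lambda^2}{2}(1+\gamma)(z-a)$ and $G_\infty\le\beta(1+1/\gamma)z$. The measure $-Q_b'(t)dt$ is a probability on $[0,b]$ which gives mass at least $1-e^{-1}$ to $[0,1]$. As $V$ is positive and decreasing, (3.5) follows.

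**3.** Each $\Theta_b$ is strictly increasing in $p$, hence so is $\Theta$. We have $\Theta\le\Theta_1\to-\infty$ as $p\to0$. For large $p$, we have $\Theta\ge(1+\gamma)(z-a)-2V(p)/(\lambda^2p)>0$. This gives $\underline p$.

If $ra>0$, the envelope theorem and $\int_0^b\omega_b'=-1$ give
$$\beta H_p=G_b-\int_0^b(\omega_b-\omega_b')I(pe^t)dt=\Big(r+\frac{\lambda^2}{2}\Lambda(b)\Big)(z-a)+\int_0^b(\omega_b-\omega_b')f\,dt .$$
By (5.1) and the identity $\Lambda(b)+\kappa-1-\gamma=\gamma\kappa/q(b)$,
$$\omega_b-\omega_b'=\frac{\beta}{q(b)}K'-\Big(r+\frac{\lambda^2}{2}\Lambda(b)\Big)K .$$
So (3.4) and (5.2) yield $H_p=\Theta/q(b)$.

If $ra=0$, then $G_\infty=\beta(1+1/\gamma)(z-a)$ and
$$\beta H_p=G_\infty-\kappa\int_0^\infty e^{(1-\kappa)t}I(pe^t)dt=\beta\,\Theta/\gamma,$$
which is the same formula.

Since $q$ is increasing, $H_p$ is non-decreasing on $[\underline p,\infty)$. The upper bound in (3.5) then forces $H_p\le\nu$. □

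**Proof of Lemma 3.2.** Keep the notation $f$, and put $j:=h'+(1+\gamma)(h-a)$. By (3.1), equation (3.8) reads
$$j'=(\kappa-1)j+\frac{2}{\lambda^2}f .$$
Notice also that $(e^{(1+\gamma)s}h')'=e^{(1+\gamma)s}j'$, and that $h'(0)\le0$ because $p\geq\underline p$.

If $b=\infty$, the initial condition $h'(0)=-\Theta_\infty$ gives
$$j(s)=\frac2{\lambda^2}\int_0^\infty e^{(1-\kappa)t}I(pe^{s+t})dt,$$
which decreases strictly to zero. Hence $h'<0$ on $(0,\infty)$ and $h(\infty)=a$.

If $b<\infty$, then (5.1), (3.4) and (5.2) show that $a+\int_s^bK(t-s)f(t)dt$ solves (3.8). It therefore equals $h(s)$, so $h(b)=a$ and $h'(b)=0$. Next,
$$d\big(e^{(1-\kappa)s}j'\big)=\frac2{\lambda^2}e^{(1-\kappa)s}df,$$
and $f$ is strictly increasing. So $j'$ vanishes at most once, passing from negative to positive values. Thus $e^{(1+\gamma)s}h'$ first decreases strictly and then increases strictly, one phase being possibly empty. Being non-positive at $0$ and at $b$, it is negative in between.

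Write $y=pe^s$. Differentiating (3.9) and using (3.8), we get
$$\Phi'=yh',\qquad\mathcal Lh=rh-I(y)-\lambda^2h',\qquad\mathcal L\Phi=\beta\Phi-U(I(y)). \tag{5.3}$$
Hence $F_x=pe^{s_x}$, which is decreasing in $x$. Positivity and $\Phi(0)=M$ are read from (3.9). Finally, $p$, $b$, $h$ and $\Phi$ depend continuously on $M$. So does $s_x$, by the strict monotonicity of $h$. □

**Proof of Lemma 3.3.** For $z\le n$, let $\mathcal T_{z,n}(M)$ be the value at $z$ of the solution of $\mu'=P(\cdot,\mu)$ with $\mu(n)=M$. It exists because $P$ is continuous with linear growth in $M$. It is unique because $P$ is non-decreasing in $M$ and we solve backwards. Thus $\mathcal T$ is a continuous flow, non-decreasing in $M$. By linear growth, $\mathcal T_{z,n}(M)\to\infty$ as $M\to\infty$.

Write $m^\infty:=m$. For $z\le z'\le N\le\infty$ with $z'$ finite, the flow property gives
$$m^N(z)=\max\Big\{\mathcal T_{z,z'}\big(m^N(z')\big),\ \max_{z\le n\le z'}\mu_n(z)\Big\}. \tag{5.4}$$
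So $m$ is finite everywhere or nowhere, and $m^N$ is continuous when finite. Clearly $m^N\ge\underline m$.

By (5.4), the upper left derivative of $m^N$ at $z'$ is at most $P(z',m^N(z'))$. Hence $m^N$ is a supersolution. If $m^N(z')>\underline m(z')$, the first term in (5.4) is the larger one for $z$ close to $z'$, and the left derivative equals $P(z',m^N(z'))$. A continuous function with a continuous left derivative is $C^1$, so $m^N$ is a solution.

Let $\psi$ be a supersolution on $[z,\infty)$, and $n\geq z$. Then $\psi-\mu_n$ is non-increasing on every interval where it is negative, and it is non-negative at $n$. Hence $\psi\ge\mu_n$ on $[z,n]$, and so $\psi\ge m$. □

### 5.2 A verification theorem without smoothness in the maximum

For a wealth process $X$, we put $\tau_n:=\inf\{t\geq0:X_t=n\}$, with the convention $e^{-\infty}=0$.

**Theorem 5.1** *Let $(x,z)\in\mathbf D$.*

*(i) Let $\psi$ be a supersolution on $[z,N]$, and let $(C,\theta)\in\mathcal A(x,z)$. Then*
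$$\Xi(n):=\mathbb E\Big[\int_0^{\tau_n}e^{-\beta t}U(C_t)dt+e^{-\beta\tau_n}\psi(n)\Big]$$
*is non-increasing on $[z,N]$, and $\Xi(z)\le F(x;w(z),z,\psi(z))$. If $\psi$ is a supersolution on $[z,\infty)$, then $u(x,z)\le F(x;w(z),z,\psi(z))$.*

*(ii) Let $\psi$ be a solution on $[z,\infty)$, or a solution on $[z,N]$ with $\psi(N)=\underline m(N)$. Then (3.11)–(3.12), with $\psi$ in place of $m$, define a strategy in $\mathcal A(x,z)$ with wealth $h(R,L)$ and maximum $k(L)$. If $\psi$ satisfies (T), then $J(\hat C)=F(x;w(z),z,\psi(z))$.*

**Proof of (i). 1.** We first prove an estimate for a constant floor. Let $0\le a<x'\le z'$ and $M\ge\underline m(a,z')$. Let $\tau'$ be a stopping time with $X_{\tau'}=x'$ on $\{\tau'<\infty\}$, and let $\tau$ be the first time after $\tau'$ at which $X=z'$. We claim that, if $X\ge a$ on $[\tau',\tau]$, then
$$\mathbb E\Big[\int_{\tau'}^\tau e^{-\beta t}U(C_t)dt+e^{-\beta\tau}M\Big]\le\mathbb E\big[e^{-\beta\tau'}\big]\,F(x';a,z',M). \tag{5.5}$$

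Take $p,b,h,\Phi$ from Section 3.2 for the data $(a,z',M)$, and put $v(s):=\Phi(s)-pe^sh(s)$. By (5.3) and (3.9),
$$v'=-pe^sh,\qquad\mathcal Lv=\beta v-V(pe^s).$$
For $x''\in(a,z']$, the function $s\mapsto v(s)+x''pe^s$ has derivative $pe^s(x''-h(s))$. Its minimum over $[0,b]$ is therefore $F(x'';a,z',M)$, attained at $s_{x''}$. By continuity, it is also non-negative for $x''=a$.

From time $\tau'$ on, let $R$ start at $s_{x'}$, follow the increments of $\xi$, and be reflected in $[0,b]$. Let $L$ and $\tilde L$ be its lower and upper regulators. Put $Y:=pe^R$ and $\Gamma:=v(R)+XY$, so that
$$dY=Y\big((\beta-r)dt-\lambda dW+dL-d\tilde L\big).$$
By Itô's formula and (2.1), up to a local martingale,
$$d\big(e^{-\beta t}\Gamma_t\big)=e^{-\beta t}\Big\{-\big(V(Y_t)+C_tY_t\big)dt+Y_t(X_t-z')dL_t-Y_t(X_t-a)d\tilde L_t\Big\}.$$
On $[\tau',\tau]$ the last two terms are non-positive, and $V(Y)+CY\ge U(C)$. Hence $e^{-\beta t}\Gamma_t+\int_{\tau'}^te^{-\beta s}U(C_s)ds$ is a non-negative local supermartingale there, and thus a supermartingale. Since $\Gamma_{\tau'}=F(x';a,z',M)$, and $\Gamma_\tau\ge M$ on $\{\tau<\infty\}$, Fatou's lemma gives (5.5).

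Taking $\tau'=0$ yields the bound on $\Xi(z)$.

**2.** Fix $z\le n<n'\le N$ and $\varepsilon>0$. Let $n=z_0<\dots<z_J=n'$ be a uniform grid with mesh $\Delta$. Put $a_i:=w(z_i)$ and $M_i:=\psi(z_{i+1})+\varepsilon$. For small $\Delta$, uniform continuity gives $M_i\ge\underline m(a_i,z_{i+1})$ for all $i$.

We use in turn the concavity of $F$, the monotonicity of $P$, and the supersolution property with the continuity of $P$:
$$\begin{aligned}F(z_i;a_i,z_{i+1},M_i)&\le M_i-\Delta\,P(a_i,z_{i+1},M_i)\\&\le\psi(z_{i+1})+\varepsilon-\Delta\,P\big(a_i,z_{i+1},\psi(z_{i+1})\big)\\&\le\psi(z_i)+\varepsilon+o(\Delta),\end{aligned}$$
uniformly in $i$.

After $\tau_{z_i}$, we have $X\ge w(Z)\ge a_i$. We apply (5.5) between $\tau_{z_i}$ and $\tau_{z_{i+1}}$ and sum over $i$. This gives $\Xi(n')\le\Xi(n)+\varepsilon+o(1)$. Now let $\Delta\to0$ and then $\varepsilon\to0$.

If $\psi$ is a supersolution on $[z,\infty)$, then $\psi\geq0$ and $\tau_n\to\infty$. Therefore
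$$J(C)\le\lim_{n\to\infty}\Xi(n)\le\Xi(z), \tag{5.6}$$
which proves the last assertion.

**Proof of (ii). 1.** The function $\zeta\mapsto\Theta(\zeta,\varphi(\zeta))$ is continuous and positive on $[z,\bar z)$, and vanishes at $\bar z$ if $\bar z<\infty$. By Lemma 3.1 and $q\le\gamma$, it is at most $(1+\gamma)\zeta$. So $k$ is finite and $C^1$ on $[0,\infty)$, with $k(\infty)=\bar z$ and
$$k'=\Theta(k,\varphi(k)),\qquad(\psi\circ k)'=\varphi(k)\,k'. \tag{5.7}$$

We construct (3.11) by alternating two one-sided Skorokhod reflections. First, with $L$ frozen, we reflect at $B(L)$ until $R=0$. Then we reflect at $0$ until $R=B(L)$, and we repeat.

Let $T_l:=\inf\{t:L_t=l\}$. Before $T_l$, each completed stage of the second kind requires an oscillation of $\xi$ of at least $\min_{[0,l]}B>0$. Hence the stages do not accumulate, and the process is defined up to each $T_l$. We show in Step 3 that $T_l\to\infty$ a.s.

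**2.** Let $\phi(s,l)$ be such that $\phi$, $\phi_s$ and $\phi_{ss}$ are continuous and $\phi(0,\cdot)$ is $C^1$. We claim that, up to each $T_l$,
$$d\phi(R,L)=\mathcal L\phi\,dt-\lambda\phi_s\,dW+\Big[\phi_s(0,L)+\frac{d}{dl}\phi(0,L)\Big]dL-\phi_s(B(L),L)\,d\tilde L. \tag{5.8}$$
This is a balayage argument, as for Azéma–Yor processes [3]. The process $L^n:=\lfloor nL\rfloor/n$ jumps only when $R=0$. Itô's formula between its jumps gives
$$\phi(R_t,L^n_t)=\phi(R_0,0)+\int_0^t\phi_s(R,L^n)dR+\frac{\lambda^2}{2}\int_0^t\phi_{ss}(R,L^n)dt'+\phi(0,L^n_t)-\phi(0,0).$$
Dominated convergence for stochastic integrals yields (5.8) as $n\to\infty$.

**3.** Put
$$D(s,l):=\frac{\kappa e^{-\gamma s}+\gamma\varrho_{B(l)}e^{\kappa s}}{\kappa+\gamma\varrho_{B(l)}} .$$
Then $\mathcal LD=\beta D$, $D(0,l)=1$ and $D_s(0,l)=-q(B(l))$. Moreover $0<D\le1$ for $s\le B(l)$, and $D_s(B(l),l)=0$ when $B(l)<\infty$. By (5.8), the process $e^{-\beta t}D(R_t,L_t)\exp\int_0^{L_t}q(B(l'))dl'$, stopped at $T_l$, is a bounded martingale. We obtain a formula of Lehoczky's type [13]:
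$$\mathbb E\big[e^{-\beta T_l}\big]=D(s_x,0)\exp\Big(-\int_0^lq(B(l'))dl'\Big),\qquad l>0. \tag{5.9}$$
If $\bar z<\infty$, then $B$ is bounded away from zero and the integral diverges as $l\to\infty$. If $\bar z=\infty$, then (5.7) and Lemma 3.1 give
$$\int_0^lq(B(l'))dl'=\int_z^{k(l)}\frac{d\zeta}{H_p(\zeta,\varphi(\zeta))}\ge\log\frac{\mathcal E(k(l))}{\mathcal E(z)}\longrightarrow\infty. \tag{5.10}$$
In both cases, $T_l\to\infty$ a.s.

**4.** The functions $h$ and $\Phi$ satisfy the requirements of (5.8), with $h(0,l)=k(l)$ and $\Phi(0,l)=\psi(k(l))$. For both of them, the $dL$ term vanishes by (5.7) and the $d\tilde L$ term vanishes by Lemma 3.2.

By (5.3), $\hat X:=h(R,L)$ then solves (2.1) with the strategy $(\hat C,\hat\theta)$. We have $w(k(L))\le\hat X\le k(L)$, and $\hat X=k(L)$ on the support of $dL$. So the maximum process is $k(L)$, and the strategy is admissible.

By (5.3) again, $e^{-\beta t}\Phi(R_t,L_t)+\int_0^te^{-\beta s}U(\hat C_s)ds$ is a local martingale. Up to $T_l$ it is bounded, because $0\le\Phi(R,L)\le\psi(k(L))$ and $\hat C\le I(\varphi(k(L)))$. Therefore
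$$F(x;w(z),z,\psi(z))=\mathbb E\int_0^{T_l}e^{-\beta t}U(\hat C_t)dt+\mathbb E\big[e^{-\beta T_l}\big]\,\psi(k(l)).$$
Under (T), the last term tends to zero by (5.9) and (5.10). Monotone convergence concludes the proof. □

### 5.3 Proof of Theorem 3.1

We first identify the finiteness of $m$. Recall that $\mathcal E'=\mathcal E/\nu$, and that $\mathcal E(\infty)=\infty$ by Lemma 3.1 (iii).

**Lemma 5.1** *The function $m$ is finite if and only if $\mathcal I(c)<\infty$ for some $c>0$. If $\mathcal I(c)<\infty$ for all $c>0$, then $m(z)/\mathcal E(z)\to0$ as $z\to\infty$.*

**Proof. 1.** Let $m$ be finite. It is continuous and locally of bounded variation, with $dm\le\varphi\,dz$. By (3.5), $m=H(\cdot,\varphi)\ge\nu\varphi+c_0V(e\varphi)$. Hence
$$d\Big(\frac m{\mathcal E}\Big)\le\frac{\nu\varphi-m}{\nu\,\mathcal E}\,dz\le-c_0V(e\varphi)\frac{\mathcal E'}{\mathcal E^2}\,dz .$$
On $[1,\infty)$, it follows that $m\le m(1)\mathcal E$, and so $\varphi\le m/\nu\le m(1)\mathcal E'$. Integrating the last display gives $c_0\,\mathcal I(e\,m(1))\le m(1)$.

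**2.** There is a constant $A\ge1$ such that
$$\nu(z)\le A\,\nu(\zeta)\quad\text{whenever}\quad\zeta\le z\ \text{ and }\ \mathcal E(z)\le e\,\mathcal E(\zeta). \tag{5.11}$$
Indeed, if $r=0$, the monotonicity of $w$ and (3.7) give $d\log\nu\le(1+1/\gamma)\,d\log\mathcal E$. If $r>0$, then $d\log z\le(1+1/\gamma)\,d\log\mathcal E$, and $\nu(z)/z$ lies between two positive constants.

**3.** Let $\mathcal I(c)<\infty$. Put $c':=Ac$ and $\chi:=V(c'\mathcal E')/\beta$. For large $z$, define $z^-$ by $\mathcal E(z^-)=\mathcal E(z)/e$. By (5.11), $\mathcal E'\le A\,\mathcal E'(z)$ on $[z^-,z]$. Therefore
$$(e-1)\frac{\beta\chi(z)}{\mathcal E(z)}\le\int_{z^-}^zV(c\,\mathcal E')\frac{\mathcal E'}{\mathcal E^2}\,d\zeta\longrightarrow0\qquad\text{as }z\to\infty .$$
Since $\mathcal I(c')\le\mathcal I(c)$, we may define
$$\psi(z):=\mathcal E(z)\Big(2c'+\int_z^\infty\chi\,\frac{\mathcal E'}{\mathcal E^2}\,d\zeta\Big),\qquad\text{so that}\qquad\psi=\nu\psi'+\chi .$$
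For large $z$ we have $\chi\le c'\mathcal E$. Hence $\psi'\ge c'\mathcal E'$, and thus $\chi\ge V(\psi')/\beta$. By (3.5), $\psi\ge H(\cdot,\psi')$. By (3.6), $\psi$ is a supersolution on some half-line. Lemma 3.3 now shows that $m$ is finite and $\limsup m/\mathcal E\le2Ac$. Both assertions follow. □

**Proof of Theorem 3.1. 1.** For $N\geq z$, the solution $m^N$ has $\bar z\le N$, and so satisfies (T). By Theorem 5.1 (ii), and the concavity and positivity of $F$,
$$u(x,z)\ge F\big(x;w(z),z,m^N(z)\big)\ge\frac{x-w(z)}{z-w(z)}\,m^N(z).$$
Let $N\to\infty$. If $m\equiv\infty$, then $u\equiv\infty$. If $m$ is finite, then $u(x,z)\ge F(x;w(z),z,m(z))$ by continuity in $M$, and Theorem 5.1 (i) gives the converse inequality. Together with Lemma 5.1, this proves (i) and (ii).

**2.** The first part of (iii) is Theorem 5.1 (ii) with $\psi=m$. For the second part, suppose that $\bar z=\infty$ and that $(C,\theta)$ is optimal for $(z,z)$. We show that (T) holds.

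Take $\psi=m$ in Theorem 5.1 (i). Since $J(C)=m(z)=\Xi(z)$, inequality (5.6) forces $\Xi(N)=J(C)$ for every $N\geq z$. Hence
$$\mathbb E\big[e^{-\beta\tau_N}\big]m(N)=\mathbb E\int_{\tau_N}^\infty e^{-\beta t}U(C_t)dt\longrightarrow0. \tag{5.12}$$
On $[z,N]$ we have $m=\mathcal T_{\cdot,N}(m(N))>\underline m$. So, for small $\varepsilon$ of either sign, $\mathcal T_{\cdot,N}(m(N)+\varepsilon)$ is a solution on $[z,N]$. Applying Theorem 5.1 (i) to it, we get
$$m(z)+\varepsilon\,\mathbb E\big[e^{-\beta\tau_N}\big]\le\mathcal T_{z,N}\big(m(N)+\varepsilon\big),$$
with equality at $\varepsilon=0$. Above the obstacle, $P$ has the continuous derivative $P_M=1/H_p$. We may therefore differentiate at $\varepsilon=0$, and we find
$$\mathbb E\big[e^{-\beta\tau_N}\big]=\exp\Big(-\int_z^N\frac{d\zeta}{H_p(\zeta,\varphi(\zeta))}\Big).$$
Thus (5.12) is condition (T).

**3.** If $\bar z=\infty$, the exponential in (T) is at most $\mathcal E(z)/\mathcal E(N)$, because $0<H_p\le\nu$. So Lemma 5.1 gives the first part of (iv).

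Let $\mathrm{AE}(U)<\bar p<1$. For small $y$, we have $yI(y)\le\bar p\,U(I(y))=\bar p\,(V(y)+yI(y))$, that is,
$$-yV'(y)\le\frac{\bar p}{1-\bar p}V(y).$$
Hence $V(y/2)\le A'(1+V(y))$ on $(0,\infty)$ for some constant $A'$, and $\mathcal I(c/2)\le A'(1+\mathcal I(c))$. As $\mathcal I$ is non-increasing, it is finite everywhere once it is finite somewhere. □

### 5.4 Proofs of Theorem 3.2 and Proposition 3.1

**Proof of Theorem 3.2. 1.** For $r\alpha>0$, equations (3.4) and (5.2) with $I$ replaced by $0$ read
$$r\alpha\int_0^bK(t)dt=1-\alpha,\qquad\beta\eta=r+\frac{\lambda^2}{2}r\alpha K(b).$$
This is (3.13).

We have $\mathcal E(z)=z^{1/\eta}$. If $\eta\le1$, then $\mathcal I(c)\le V(c/\eta)$. If $\eta>1$, the substitution $y=c\,\mathcal E'(z)$ gives
$$\mathcal I(c)=\delta\,(\eta/c)^\delta\int_0^{c/\eta}V(y)\,y^{\delta-1}dy .$$
In both cases, finiteness does not depend on $c$. So (i) follows from Theorem 3.1.

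**2.** Let $r=0$. Then $B\equiv\infty$, which gives the formula for $L$. The function $-\Psi'(y)=\beta^{-1}\int_y^\infty I(s)\,ds/s$ decreases strictly from $\infty$ to $0$.

If $\eta\le1$, the envelope theorem gives $\underline m'=\eta\,\underline p\le P(\cdot,\underline m)$. So $\underline m$ is a supersolution and $m=\underline m$. Then $k$ is constant, and (3.12) is the announced consumption because $\alpha(1+\gamma)\ge1$.

**3.** Let $\eta=1+1/\delta>1$. Put $\tilde v(y):=\delta\int_0^1\Psi(ty)t^{\delta-1}dt$, which is finite since $\Psi\le V/\beta$. The function
$$g(y):=-\tilde v'(y)=-\delta\, y^{-1-\delta}\int_0^y\Psi'(t)\,t^\delta dt$$
is a decreasing bijection of $(0,\infty)$, and $\eta g>-\Psi'$. Differentiation gives
$$\tilde v(y)=\Psi(y)+\frac{y\,g(y)}{\delta},\qquad y\,g'(y)=-\delta\,H_p(g(y),y)<0. \tag{5.13}$$
Let $\psi(z):=\min_y\{zy+\tilde v(y)\}$. Then $\psi'=g^{-1}$. By (5.13), $\psi=H(\cdot,\psi')$ and $H_p(\cdot,\psi')>0$. So $\psi$ is a solution which stays strictly above the obstacle.

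As $y\to0$, we have $\tilde v(y)=o(y^{-\delta})$. Taking $y=\varepsilon z^{-1/(1+\delta)}$ with $\varepsilon$ arbitrary, we get $\psi(z)=o(z^{1/\eta})$. Since $H_p\le\nu$, $\psi$ satisfies (T). Theorem 5.1 then yields $\psi(z)=u(z,z)=m(z)$.

Finally, $k'=\gamma H_p(k,\varphi(k))$ and $k=g(\varphi(k))$. By (5.13),
$$\frac{d}{dl}\log\varphi(k(l))=-\frac\gamma\delta=\alpha(1+\gamma)-1 .$$
Substituting in (3.12) gives the formula for $\hat C$. □

For $\eta>1$, the function $g$ above is the one defined in (3.17) of [9].

**Proof of Proposition 3.1.** In both cases, $\underline m(\zeta)=\min_p\{\nu(\zeta)p+\Psi(p)\}$ is locally Lipschitz, with one-sided derivatives $\nu'(\zeta\pm)\,\underline p(\zeta)$. Moreover, $\nu'(\zeta+)\le1$ if and only if $w'(\zeta+)\ge1/(1+\gamma)$.

If $m(\zeta)=\underline m(\zeta)$, the right derivative of $\underline m$ at $\zeta$ is at most the upper right derivative of $m$, which is at most $\underline p(\zeta)$. Therefore
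$$m(\zeta)>\underline m(\zeta)\quad\text{whenever}\quad w'(\zeta+)<1/(1+\gamma). \tag{5.14}$$

(i) By (5.14), $m>\underline m$ on $(0,z^*)$. For $\zeta\ge z^*$, the function $\underline m$ is a supersolution on $[\zeta,\infty)$, so that $m=\underline m$ there.

(ii) By (5.14), $m>\underline m$ on $[1,\infty)$. Suppose that this also holds on $(0,1)$. Then $m=H(\cdot,\varphi)$ and $m'=\varphi$ on $(0,1)$, and the implicit function theorem gives $H_p\,\varphi'=(1-\nu')\varphi>0$. This is impossible, since $\varphi\ge\underline p$ and $\underline p(0+)=\infty$.

So there is a largest $z_\circ\in(0,1)$ with $m(z_\circ)=\underline m(z_\circ)$. The function equal to $\underline m$ on $(0,z_\circ]$ and to $m$ beyond is a supersolution. By Lemma 3.3, it equals $m$. Its right derivative at $z_\circ$ is $\underline p(z_\circ)$, while its left derivative is $\nu'(z_\circ)\,\underline p(z_\circ)<\underline p(z_\circ)$. □
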